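# PCA AND REGRESSION WITH OUTLIERS ON SLIDING WINDOWS IN NEARLY OPTIMAL SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For every fixed accuracy, we determine up to polylogarithmic factors the memory needed to fit a $k$-dimensional subspace to a sliding window of points in $\mathbb R^d$ while discarding $m$ outliers. This covers PCA with outliers and least trimmed squares regression. A deterministic algorithm using $\widetilde O(md+kd\,\varepsilon^{-O(1)})$ bits approximates the cost of every subspace on every window, up to a factor $1\pm\varepsilon$ and an inverse polynomial additive error. Thus $m$ outliers cost as much as $\widetilde O(m)$ points, whatever $k$ and $\varepsilon$ are. We show that $\Omega((m+k)d)$ bits are necessary even when nothing expires, and that reporting a coreset takes $\Omega(mkd)$ bits. The deterministic algorithm runs in exponential time. For $d\ge k^2$, a randomized algorithm attains the same bound, in words, in polynomial time.

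## 1 INTRODUCTION

Fitting a subspace to data is the common core of PCA and linear regression, and one corrupted point can ruin the fit. A classical remedy is to ignore the $m$ worst-fitted points (Rousseeuw, 1984; Bhaskara & Kumar, 2018; Simonov et al., 2019). For a sequence $P=(p_1,p_2,\dots)$ in $\mathbb R^d$, a linear subspace $V$ and a loss $g$, let

$$\mathrm{cost}_g^{(m)}(P,V):=\min_{|O|\le m}\sum_{i\notin O}g(\mathrm{dist}(p_i,V)),\qquad \mathrm{OPT}_g^{(m)}(P):=\min_{\dim V\le k}\mathrm{cost}_g^{(m)}(P,V).\tag{1}$$

The loss $g(u)=u^2$ gives PCA with outliers. Hyperplanes ($k=d-1$) give trimmed regression, since
$$|\langle a,x\rangle-b|=\|(x,-1)\|\cdot\mathrm{dist}\big((a,b),(x,-1)^\perp\big).$$

We call $g$ *admissible* if it is a nondecreasing concave function of $u^2$ and $0\le g(u)\le u$ on $[0,1]$. This includes $u^z$ for $1\le z\le2$ and, after scaling, the Huber, Cauchy and Tukey losses.

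**The sliding-window setting.** At most $n$ points from $\{-\Delta,\dots,\Delta\}^d$ arrive one at a time. We list the points seen so far from newest to oldest, so the window of length $t$ is the prefix $P_{\le t}$. An *$(\varepsilon,\eta)$-cost oracle* takes a length $t$, an integer budget $h\le m$, a subspace $V$ of dimension at most $k$ and a loss $g$. It returns a value in
$$(1\pm\varepsilon)\,\mathrm{cost}_g^{(h)}(P_{\le t},V)\pm\eta,$$
and it must be correct on all queries simultaneously. Neither the budget nor the dimension is relaxed.

**Paying for outliers additively.** Anonymous (2026) gave sliding-window coresets for $(k,z)$-clustering with $m$ outliers. For fixed $z$, the outliers there account for $\widetilde O((d^z+kd)m/\varepsilon)$ stored points. That paper asks whether $O(m)$ can be reached on sliding windows, as it can offline.

We take up this question for subspaces, where it meets an obstacle that clustering does not have: even offline, a coreset needs $\Omega(km)$ points. For the squared loss, the coresets of In et al. (2025) spend $\widetilde O(km/\varepsilon)$ points on outliers. In regression this amounts to $md^2/\varepsilon$ numbers. A Gaussian sketch with $\widetilde O((m+d)/\varepsilon^2)$ rows avoids the product for least squares, but it cannot subtract an expired point that it has not stored.

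**Main result.** The additive bound holds nevertheless. Throughout, $1\le k<d$, $m\ge1$ and $0<\varepsilon,\eta<1$, and $\widetilde O$ hides factors polylogarithmic in $N:=ndm\Delta/(\varepsilon\eta)$.

**Theorem 1.1.** *A deterministic algorithm maintains, after every update, an $(\varepsilon,\eta)$-cost oracle for all admissible losses using*
$$\widetilde O\big(md+kd\,\varepsilon^{-O(1)}\big)\tag{2}$$
*bits, workspace included. Within the same space it reports, for any window and admissible loss, a subspace of dimension at most $k$ and cost at most $(1+\varepsilon)\mathrm{OPT}_g^{(m)}+\eta$. For $g(u)=u^z$ with any fixed $z>2$, the same holds with $\widetilde O(md+(d/\varepsilon)^{O(z)})$ bits.*

**Theorem 1.2.** *A randomized algorithm maintains an $(\varepsilon,\eta)$-cost oracle for all admissible losses using*
$$\widetilde O\big((m+k\,\varepsilon^{-O(1)})(d+k^2)\big)$$
*words, each holding a real number. On any fixed stream it is correct at all times with high probability. Updates and cost queries take time polynomial in this space bound.*

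**Theorem 1.3.** *Fix $z,\alpha\ge1$, let $g(u)=u^z$, and let $n$ and $\Delta$ be sufficiently large polynomials in $md$. Consider randomized one-pass algorithms that succeed with probability $2/3$ on streams in which nothing expires.*

1. *Reporting a subspace of dimension at most $k$ and cost at most $\alpha\,\mathrm{OPT}_g^{(m)}+1$ takes $\Omega((m+k)d)$ bits.*
2. *For $k\ge2$, reporting a coreset takes $\Omega(mkd)$ bits. Here a coreset is a weighted subset of the input that preserves every $\mathrm{cost}_g^{(m)}(P,V)$ up to a factor $2$ and an additive $1$.*

For fixed $\varepsilon$ and $1\le z\le2$, the space complexity is therefore $\widetilde\Theta((m+k)d)$, with or without expirations. When $m\ge k$, this beats every coreset by a factor $\widetilde\Omega(k)$. Least trimmed squares takes $\widetilde O(md+d^2)$ bits. For integer coefficient vectors with polynomially bounded entries the additive error disappears, because their costs are $0$ or at least $1$. We know of no earlier sliding-window algorithm for the objectives (1).

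The results have two limitations. First, our exponent of $1/\varepsilon$ in (2) is $30$, and we have not optimized it. Second, Theorem 1.1 takes time exponential in its space. Minimizing (1) is intractable even offline and approximately (Simonov et al., 2019), but evaluating costs is easy. We leave open whether an oracle of size (2) can be maintained in polynomial time when $d<k^2$.

**Technical overview.** The central case is a matrix $U$ with $D$ columns, for which we want the large entries of every prefix of every vector $Ux$. Up to about $mD$ rows can matter for some query, so storing rows costs $mD^2$. A second difficulty is that the norm of $Ux$ without its $m$ largest entries is not convex in $x$.

**Our idea.** We store sparse *columns*. For every $U$ there are $\widetilde O(D)$ vectors, each $m$-sparse, whose span approximates every prefix of every $Ux$ about as well as the best $m$-sparse vector does. Trimming is thereby replaced with one linear least-squares problem. To find these vectors, we repeatedly pick a badly approximated $Ux$ and add its sparse part. Each step halves the determinant of the residual quadratic form. Shortening the prefix only lowers that determinant, so one count covers all windows. The columns have $\widetilde O(mD)$ nonzero entries in total.

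Three more steps complete the proof. An online projection reduces the dimension to $D=\widetilde O(k)$. Sampling estimates the contribution of the small distances, at a price that does not involve $m$. Finally, a space-bounded search merges the summaries of adjacent blocks of the stream.

### 1.1 Related Work

**Sliding windows and outliers.** Without outliers, Braverman et al. (2020) gave nearly optimal sliding-window algorithms for spectral and low-rank approximation, and Lin, Mirrokni & Woodruff (2026) gave nearly optimal offline coresets for $\ell_p$ subspace approximation. Our use of summaries that answer prefix queries follows Woodruff et al. (2023) and Anonymous (2026). Offline coresets for Euclidean clustering with outliers are now nearly tight (Huang et al., 2026).

Lin, Nguyen & Woodruff (2026) sketch trimmed moments of a frequency vector, under a tail condition and with an error that involves the trimmed entries. Wang et al. (2026) encode coresets to remove logarithmic factors in insertion-only streams. Diakonikolas et al. (2023) study streaming robust PCA under distributional assumptions.

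**Techniques we build on.**

- The determinant potential comes from online row sampling (Cohen et al., 2016), and our greedy choice of columns is in the spirit of weak regularity (Frieze & Kannan, 1999).
- The online projection is residual sampling (Bhaskara et al., 2019; Zhu & Shen, 2022), restarted in phases as in Borassi et al. (2020).
- Peeling appears in Agarwal et al. (2008), Varadarajan & Xiao (2012) and In et al. (2025).
- Our estimator for small distances is a form of precision sampling (Andoni et al., 2011).
- Feldman et al. (2010) used Savitch's recursion to merge the states of a streaming algorithm.

## 2 PRELIMINARIES

**Notation.** We write $\mathrm{poly}$ for $N^{O(1)}$. High probability means $1-N^{-c}$ for any desired constant $c$. Points are row vectors of norm at most $R=\mathrm{poly}$. A query subspace $V$ always has dimension at most $k$, and $\Pi_V$ is its orthogonal projector. Let $y(P,V):=(\mathrm{dist}(p_i,V))_i$. Functions act on vectors entrywise. For a nonnegative vector $a$ and a real vector $y$, let
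$$\mathrm{trim}_h(a):=\min_{|O|\le h}\sum_{i\notin O}a_i,\qquad \mathrm{tail}_s(y):=\mathrm{trim}_s(y^2),\qquad \mathrm{top}_s(y):=\|y\|^2-\mathrm{tail}_s(y).$$
The map $\mathrm{trim}_h$ is monotone and $1$-Lipschitz in $\ell_1$. If $f\ge0$ is nondecreasing, then $\mathrm{trim}_h(f(a))$ is attained by deleting the $h$ largest entries of $a$. It is therefore additive in such $f$.

We prove errors $O(\varepsilon)$ and $O(\eta)$, assume that $\varepsilon$ is below a small constant, and rescale at the end. In bit bounds, reals are rounded to $O(\log N)$ bits. The linear systems that our encodings require have condition number $\mathrm{poly}$, so rounding changes the results by an arbitrarily small $1/\mathrm{poly}$.

### 2.1 Three elementary tools

**Lemma 2.1 (Determinant potential).** *Consider a sequence of $D\times D$ positive definite matrices $Q$, monotone in the semidefinite order, with eigenvalues in $[1/\mathrm{poly},\mathrm{poly}]$. For $0<\beta\le1$, there are $O(D\beta^{-1}\log N)$ steps at which $x^\top Qx$ changes by a factor of at least $1+\beta$ for some $x\ne0$.*

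*Proof.* If $Q\preceq Q'$, all eigenvalues of $Q^{-1/2}Q'Q^{-1/2}$ are at least $1$. At a step in question, one of them is at least $1+\beta$. So the determinant is monotone and changes by that factor at each such step. Its logarithm has range $O(D\log N)$. □

In particular, adding $u^\top u$ to $Q$ is such a step if the row $u$ satisfies $uQ^{-1}u^\top\ge\beta$.

A *guess* is a number $\Lambda=2^j\eta$ with $0\le j\le O(\log N)$.

**Lemma 2.2 (Removing a guess).** *Let $0\le C\le\mathrm{poly}$ and $\delta\le1/8$. Suppose we have an estimate for each guess $\Lambda$, which lies in $C\pm\delta\Lambda$ whenever $\Lambda\ge C$. Then we can compute $C$ up to $\pm\delta(8C+\eta)$.*

*Proof.* Scan the guesses downward, and stop when the estimate is at least $\Lambda/4$ or $\Lambda=\eta$. If we do not stop, then $C<3\Lambda/8$, so the next guess is still at least $C$. When we stop, $\Lambda\le\max\{8C,\eta\}$. □

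**Lemma 2.3 (Capped squares suffice).** *Let $\tau_j:=(\eta/n)^2(1+\varepsilon)^j$ for $j=0,\dots,J$, where $\tau_J$ is the first term above $R^2$. An $(\varepsilon,\eta^2/n)$-cost oracle for the losses $\min\{u^2,\tau_j\}$ yields an $(O(\varepsilon),O(\eta))$-cost oracle for all admissible losses.*

*Proof.* Write $g(u)=G(u^2)$. Let $\widetilde G$ interpolate $G$ linearly between $0,\tau_0,\dots,\tau_J$ and be constant afterward. By concavity, $\widetilde G=\sum_jc_j\min\{\cdot,\tau_j\}$ with $c_j\ge0$ and $\sum_jc_j=G(\tau_0)/\tau_0\le n/\eta$. Moreover, $\widetilde G\le G\le(1+\varepsilon)\widetilde G+\eta/n$ on $[0,R^2]$. The claim follows from the additivity of $\mathrm{trim}_h$. □

## 3 RECOVERY SUMMARIES

Our oracles are assembled from summaries that recover the large entries of a distance vector. Section 3.1 states three lemmas and deduces the upper bounds from them. Sections 3.2 and 3.3 construct the summaries.

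### 3.1 Summary interface and main results

**Definition 3.1 (Recovery summary).** *A vector $\hat y$ is an $(s,\gamma,T)$-estimate of $y$ if there are $\xi_i\ge0$ with*
$$(y_i-\hat y_i)^2\le T/s+\xi_i\quad\text{for all }i,\qquad\sum_i\xi_i\le\gamma T.\tag{3}$$
*An $(s,\gamma)$-recovery summary of $P$ returns, for all $t$ and $V$, a nonnegative $(s,\gamma,\mathrm{tail}_s(y)+\eta)$-estimate of $y=y(P_{\le t},V)$. The estimates vanish outside a stored list of indices. Each listed index may keep an $O(\log N)$-bit label that arrived with its point.*

The first lemma turns a static encoding into an algorithm. It is proved in Section A.

**Lemma 3.2.** *Consider either the capped squares of Lemma 2.3 or a single loss $u^z$. Let $\varepsilon'=\varepsilon/\mathrm{polylog}\,N$ and $\eta'=1/\mathrm{poly}$ be sufficiently small. Suppose every sequence of at most $n$ grid points has an $(\varepsilon',\eta')$-cost oracle encoded in $S\ge kd$ bits, which a fixed deterministic procedure queries in workspace $O(S)$. Then a deterministic algorithm maintains an $(\varepsilon,\eta)$-cost oracle in $\widetilde O(S)$ bits, workspace included.*

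The second lemma is the heart of the paper.

**Lemma 3.3.** *Let $k\le s\le\mathrm{poly}$ and $1/\mathrm{poly}\le\gamma\le1$, and allow arbitrary real points of norm at most $R$.*

1. *Every sequence has an $(s,\gamma)$-recovery summary that is stored and queried in $\widetilde O(sd+kd\gamma^{-3})$ bits.*
2. *A randomized polynomial-time algorithm maintains an $(s,0)$-recovery summary in $\widetilde O(s(d+k^2))$ words, with high probability.*

The third lemma, proved in Section C, keeps $m$ and $\varepsilon$ apart.

**Lemma 3.4.** *With high probability, an $(O(\varepsilon),O(\eta))$-cost oracle for all losses $\min\{u^2,\tau\}$ can be assembled from:*

- *one $(2m+k,\varepsilon^2)$-recovery summary of $P$;*
- *$\widetilde O(\varepsilon^{-3})$ recovery summaries with $s=\widetilde O(k\varepsilon^{-24})$ and $1/\gamma=\widetilde O(\varepsilon^{-9})$, each for a copy of $P$ whose points are rescaled independently at random on arrival.*

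*A cost query takes polynomial time and negligible workspace beyond its queries to these summaries.*

*Proof of Theorems 1.1 and 1.2.* By Lemma 2.3, it suffices to treat capped squares with a smaller $\eta$. Given a sequence, fix random choices for which Lemma 3.4 succeeds, and encode its summaries by Lemma 3.3(1). This takes $\widetilde O(md+kd\varepsilon^{-30})$ bits, so Lemma 3.2 gives (2). To report a subspace, minimize the oracle over the finite net of subspaces defined in Section A. Section D gives the encoding for $z>2$.

For Theorem 1.2, maintain the summaries of Lemma 3.4 directly by Lemma 3.3(2), with coins independent of the rescalings. □

### 3.2 Linearizing the outliers

Let $U\in\mathbb R^{n\times D}$ have entries of magnitude at most $\mathrm{poly}$, and let $1/\mathrm{poly}\le\lambda\le1$. Define
$$T_t(x):=\mathrm{tail}_s\big((Ux)_{\le t}\big)+\lambda\|x\|^2.$$

**Lemma 3.5.** *There is a string of $\widetilde O(sD+D^2\gamma^{-3})$ bits from which, for all $t$ and $x$, an $(s,\gamma,T_t(x))$-estimate of $(Ux)_{\le t}$ can be computed within the same space.*

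*Proof.* Set $\beta:=\gamma/32$ and $s':=\lceil\gamma s\rceil$. For a matrix $E$ with $n$ rows, define
$$Q_{t,E}(x):=\min_\theta\ \|(Ux-E\theta)_{\le t}\|^2+\lambda\|\theta\|^2+\lambda\|x\|^2.\tag{4}$$
Let $v_{t,E}(x)$ be the residual $(Ux-E\theta)_{\le t}$ at the minimizer. The function $Q_{t,E}$ is a quadratic form between $\lambda I$ and $\lambda I+U^\top U$. It can only decrease when we append a column to $E$ or decrease $t$.

**Choosing the columns.** Start with no columns and process $t=n,n-1,\dots,1$. Stage $t$ ends when every $x$ satisfies both
$$Q_{t,E}(x)\le4T_t(x),\tag{5}$$
$$\mathrm{top}_{s'}(v_{t,E}(x))\le2\beta\,Q_{t,E}(x).\tag{6}$$
Until then, take a violating unit vector $x$. If it violates (5), let $u$ consist of the $s$ entries of $(Ux)_{\le t}$ of largest magnitude, with zeros elsewhere. Otherwise let $u$ consist of the $s'$ entries of $v_{t,E}(x)$ of largest magnitude. Append to $E$ the vector $Ku$ rounded to integers, where $K=\mathrm{poly}$ satisfies $(n+1)/K^2\le\beta\lambda$.

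Using this column with coefficient $1/K$ cancels $u$. The rounding error and the penalty on the coefficient add at most $\beta\lambda$ to (4).

- If (5) was violated, use the new column alone. The new value at $x$ is at most $T_t(x)+\beta\lambda\le2T_t(x)$, which is less than half the old value.
- Otherwise, keep the old coefficients as well. The value at $x$ drops from $Q$ to at most $Q-2\beta Q+\beta\lambda\le(1-\beta)Q$.

The forms decrease throughout the process, across all stages. By Lemma 2.1, there are in total $\widetilde O(D)$ steps of the first kind and $\widetilde O(D/\gamma)$ of the second. The final matrix $E$ therefore has $\widetilde O(D/\gamma)$ columns and $\widetilde O(sD+D/\gamma)$ nonzero entries, all integers of magnitude at most $\mathrm{poly}$.

We store these entries and the stage of each column. This determines the matrix $E_t$ present at the end of stage $t$, and $E_t$ satisfies (5) and (6).

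**Finding the coefficients.** The decoder does not know $U$, but it needs only approximate Gram matrices. Let $Z:=[U\mid E]$ and $M_t:=\lambda I+Z_{\le t}^\top Z_{\le t}$.

Start with $\widetilde M=\lambda I$ and process $t=1,\dots,n$. While some $w$ has $w^\top M_tw>(1+\beta)w^\top\widetilde Mw$, put $A:=M_t-\widetilde M$ and $a:=Aw/\sqrt{w^\top Aw}$, and add $aa^\top$ to $\widetilde M$. Cauchy–Schwarz gives $aa^\top\preceq A$, so $\widetilde M\preceq M_t$ is preserved. The update raises $w^\top\widetilde Mw$ to $w^\top M_tw$.

By Lemma 2.1 there are $\widetilde O(D/\gamma^2)$ updates. We store each vector $a$ with its time, in $\widetilde O(D^2\gamma^{-3})$ bits overall. For each $t$ we thus know, up to rounding, a matrix with
$$\widetilde M_t\preceq M_t\preceq(1+\beta)\widetilde M_t.$$

**Prefix query.** The objective in (4) is the quadratic form of $M_t$ at $(x,-\theta)$. Minimize the form of $\widetilde M_t$ instead, over $\theta$ supported on the columns of $E_t$. Call the result $\hat\theta$, and return $\hat y:=(E_t\hat\theta)_{\le t}$.

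Let $Q:=Q_{t,E_t}(x)$, and let $\theta$ be the true minimizer. Allowing for rounding, the true objective at $\hat\theta$ is at most $(1+2\beta)Q$. Expanding this quadratic around its minimizer gives
$$\|(E_t(\hat\theta-\theta))_{\le t}\|^2\le2\beta Q.$$
Since $\sqrt{\mathrm{top}_{s'}}$ is a norm, (6) and (5) yield
$$\mathrm{top}_{s'}\big((Ux)_{\le t}-\hat y\big)\le8\beta Q\le\gamma T_t(x).$$
Let $\xi_i$ be the squared error on the $s'$ worst entries, and zero elsewhere. Each remaining squared error is at most $\gamma T_t(x)/s'\le T_t(x)/s$. This proves (3). □

The accuracy $\gamma$ does not multiply $s$ in this bound. Steps of the second kind are $1/\gamma$ times as numerous as those of the first, but their columns are $1/\gamma$ times as sparse.

In polynomial time we use the following substitute, proved in Section B.1.

**Lemma 3.6.** *Suppose the rows of $U$ arrive one at a time and are listed newest first. A deterministic polynomial-time algorithm keeps $\widetilde O(sD)$ of them and returns an $(s,0,T_t(x))$-estimate of $(Ux)_{\le t}$ for all $t$ and $x$.*

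### 3.3 Dimension reduction and optimum guesses

The next lemma is proved in Section B.2.

**Lemma 3.7.** *Let $s\ge k$ and fix a guess $\Lambda$. For some $D=O(k\log N)$, a randomized polynomial-time algorithm cuts the stream into consecutive phases with the following properties.*

1. *A phase stores $O(s\log N)$ protected points and a $d\times D$ matrix $B$ whose nonzero columns are orthonormal.*
2. *On arrival, each point $p_i$ receives a permanent row $U_i\in\mathbb R^D$, which is zero if $p_i$ is protected. Over the unprotected points of a phase, the errors $r_i:=\|p_i-U_iB^\top\|$ satisfy $r_i^2\le\Lambda/s$ and $\sum_ir_i^2=O(\Lambda\log N)$.*
3. *With high probability, every completed phase $P'$ has $\mathrm{tail}_s(y(P',V))>\Lambda$ for all $V$.*

*Proof of Lemma 3.3.* For every guess, keep the current phase and the last completed one. Summarize the matrix $U$ of each phase with $\lambda:=\eta/D$. For part 1, fix successful coins and use Lemma 3.5. For part 2, use Lemma 3.6. The space bounds follow from $D=\widetilde O(k)$.

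Given $t$ and $V$, let $y:=y(P_{\le t},V)$ and $T:=\mathrm{tail}_s(y)+\eta$. Use the smallest guess $\Lambda$ whose two phases cover the window. For a guess of at least $T$, property 3 shows that the window contains no completed phase, so it is covered. Hence $\Lambda\le2T$.

The window meets each of the two phases in a prefix. For one phase, let $X:=B^\top(I-\Pi_V)$, and let $Y$ be that prefix of $UX$. An unprotected point has $\big|\|Y_i\|-y_i\big|\le r_i$, and a protected point has $Y_i=0$. Delete the rows corresponding to the $s$ largest entries of $y$. Summing over the columns $c$ then gives
$$\sum_c\Big(\mathrm{tail}_s(Y_{\cdot c})+\lambda\|X_{\cdot c}\|^2\Big)\le2\,\mathrm{tail}_s(y)+2\sum_ir_i^2+\eta=O(T\log N).\tag{7}$$

Query the summary of $U$ on each column of $X$ in turn, accumulating the squared row norms of the resulting matrix $\hat Y$. Return $\hat y_i:=\|\hat Y_i\|$ for unprotected points and the exact distance for protected ones. For unprotected points,
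$$(y_i-\hat y_i)^2\le2\Lambda/s+2\|Y_i-\hat Y_i\|^2.$$
Sum (3) over the columns and apply (7). This shows that $\hat y$ is an $(s,\gamma,bT)$-estimate for an integer $b=O(\log N)$ that does not depend on $s$ or $\gamma$.

Running the construction with parameters $(bs,\gamma/b)$ removes the factor $b$, because $\mathrm{tail}_{bs}\le\mathrm{tail}_s$. The stored indices are those of the protected points and of the nonzero rows of $E$, or of the retained rows in part 2. □

## 4 LOWER BOUNDS

In the Index problem, Alice holds a uniformly random bit string and Bob holds a uniformly random position. If one message from Alice lets Bob guess that bit with probability $0.6$, the message has length linear in that of the string (Kremer et al., 1999).

To *pin* a vector $v$ is to insert $m+1$ copies of $Lv$, where $L$ is a sufficiently large polynomial in $md$. Some copy is not discarded, so a solution $V$ of cost $C$ has $\mathrm{dist}(v,V)\le C^{1/z}/L$.

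*Proof of Theorem 1.3(1).* **The term $kd$.** This step is in the style of Clarkson & Woodruff (2009). Let $k_1:=\lceil k/2\rceil\le d/2$. Alice pins the vectors $(e_j,b_j)$ for $j\le k_1$, where $b_j\in\{0,1\}^{d-k_1}$. To learn $b_{j,i}$, Bob pins $k-k_1$ of the last $d-k_1$ coordinate vectors, avoiding $e_{k_1+i}$.

The $k$ pinned vectors span a subspace $H$ of cost zero, and their least singular value is at least $1/(k+1)$. The output therefore satisfies $\|\Pi_V-\Pi_H\|=O(k^{3/2}/L)$.

For $\beta\in\{0,1\}^{k_1}$, the vector $e_{k_1+i}-\sum_j\beta_je_j$ is orthogonal to $H$ if $\beta_j=b_{j,i}$ for all $j$. Otherwise its projection onto $H$ has length at least $1/\sqrt d$. So Bob learns his bit, and the memory is $\Omega(k_1(d-k_1))=\Omega(kd)$.

**The term $md$.** Let $c:=\lceil100^z(\alpha+1)\rceil$ and $q:=d-k$. Let $K$ be a large polynomial in $md$, and take $L$ much larger still.

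Alice inserts $m+c$ points in groups of $c$, the last group possibly incomplete. Group $j$ consists of copies of $x_j:=(K^2,Kj\mathbf 1+b_j)$, where $b_j\in\{0,1\}^{d-1}$. Her input consists of the $b_j$ of the complete groups, so it has $\Omega(md)$ bits.

To learn $b_{j,i}$, Bob chooses a uniformly random set $I\ni i$ of $q$ among the last $d-1$ coordinates. He pins the coordinate vectors of the other $k-1$. He also adds the point $(K^2,Kj\mathbf 1)$ to group $j$. The span of $x_j$ and the pinned vectors has cost at most $q^{z/2}$, so the output $V$ has cost at most $(\alpha+1)q^{z/2}$.

Let $\pi$ set the pinned coordinates to zero. The subspace $V$ contains $k-1$ vectors within $O(\sqrt q/L)$ of the pinned ones. It is the direct sum of their span and $\ell:=V\cap\pi(\mathbb R^d)$, so $\dim\ell\le1$. Every unpinned point $x$ therefore satisfies
$$\mathrm{dist}(\pi x,\ell)\le\mathrm{dist}(x,V)+1/100.$$

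Let $\hat x$ be the point of $\ell$ whose first coordinate is $K^2$. The other coordinates of $x$ have norm at most $K^2/2$. If $x$ is not discarded, rescaling the point of $\ell$ nearest to $\pi x$ shows that $\hat x$ exists and that
$$\|\pi x-\hat x\|\le2\,\mathrm{dist}(\pi x,\ell).$$

Distinct groups are at distance at least $(K-1)\sqrt q$ after applying $\pi$. So all surviving unpinned points belong to one group. There are at least $c+1$ of them, so they form all of group $j$. It follows that $c\cdot\mathrm{dist}^z(x_j,V)\le(\alpha+1)q^{z/2}$, and hence $\|\pi x_j-\hat x\|\le\sqrt q/20$.

Rounding $\hat x$ now recovers $99\%$ of the bits of $b_j$ in $I$. Given the stream, $i$ is uniform in $I$. Bob thus succeeds with probability at least $0.66$. □

*Proof of Theorem 1.3(2).* For a weighted set, the cost discards total weight $m$. For $i\le\lfloor k/2\rfloor$ and $1\le j\le m+1$, insert
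$$p_{ij}:=L(e_{2i-1}+je_{2i})+b_{ij},$$
where $b_{ij}\in\{0,1\}^d$ has a $1$ in coordinate $k+1$ and is otherwise arbitrary. For $0\le j\le m+1$, let $x_{ij}:=je_{2i-1}-e_{2i}+2e_{k+1}$. Let $V_{ij}$ be its orthogonal complement within the first $k+1$ coordinates. Then
$$\langle p_{i'j'},x_{ij}\rangle\in L(j-j')\mathbf 1[i'=i]+[1,m+3].$$
So for some $\kappa=(md)^{O(1)}$ independent of $L$, the distance from $p_{i'j'}$ to $V_{ij}$ lies in $[L/\kappa,L\kappa]$ if $i'=i$ and $j'\ne j$. It lies in $[1/\kappa,\kappa]$ otherwise.

For $j\ge1$, only $m$ points are far from $V_{ij}$, so its cost is at most $|P|\kappa^z$. There are $m+1$ points far from $V_{i0}$, so its cost is at least $(L/\kappa)^z$. On a weighted subset that omits $p_{ij}$, these two costs agree up to a factor $\kappa^{2z}$. For large $L$, every coreset therefore contains all the points. It reveals the $\Omega(mkd)$ free bits of the $b_{ij}$. □

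## 5 AI DISCLOSURE

This paper, including its proofs, was written by an AI system. It has not been refereed or machine-checked.

## A FROM ENCODINGS TO SLIDING WINDOWS

To merge two encodings, we search for a third that gives nearly the same answers. An unrestricted search could double the error at each level, since the string it finds need not resemble any real input. We therefore search only among strings that can be certified, in small space, to resemble one.

*Proof of Lemma 3.2.* Restrict $V$ to a finite net, consisting of the spans of at most $k$ nearly orthonormal vectors with $O(\log N)$-bit entries. Rounding a subspace to this net changes its costs by at most $\eta$. A query now has $\widetilde O(kd)$ bits.

**Tables.** The *table* of a sequence $P$ is
$$f_P(g,V,t,h):=\mathrm{cost}_g^{(h)}(P_{\le t},V)+\eta t/n,\qquad1\le t\le|P|.$$
For positive tables $f,f'$ of length $2^\ell$, let $f\oplus f'$ equal $f$ for $t\le2^\ell$. For larger $t$, let it equal
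$$\min_{h_1+h_2=h}\ f(g,V,2^\ell,h_1)+f'(g,V,t-2^\ell,h_2).$$
The concatenation $P\circ P'$ has table $f_P\oplus f_{P'}$.

Let $\delta:=\varepsilon/\log^2(2n)$, and define the distance $\rho(f,f'):=\max|\log_{1+\delta}(f/f')|$, with the maximum over all queries. Then
$$\rho(f_1\oplus f_2,f_1'\oplus f_2')\le\max\{\rho(f_1,f_1'),\rho(f_2,f_2')\}.\tag{8}$$

**Codes.** A level-$0$ code is a grid point, whose table is computed directly to within distance $1$. For $\ell\ge1$, a level-$\ell$ code is any $S$-bit string $c$. It defines a table $[c]$ of length $2^\ell$, obtained by running the query procedure and adding $\eta t/n$. If the procedure overruns its space, loops, or gives an invalid value, the entry is $1$.

By hypothesis, every sequence $P$ of length $2^\ell$ has a code $c_P$ with $\rho([c_P],f_P)\le1$.

**Certification.** All level-$0$ codes are *certified*. A level-$(\ell+1)$ code $c$ is certified if $\rho([c],[a]\oplus[b])\le2$ for some certified level-$\ell$ codes $a,b$. We test this recursively, enumerating $a$, $b$ and the queries. The recursion has depth $O(\log n)$, so it takes $\widetilde O(S)$ space.

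Induction with (8) gives two facts. Every $c_P$ is certified. Every certified level-$\ell$ code is within distance $2\ell+1$ of the table of some sequence.

**Merging.** Given certified level-$\ell$ codes $a,b$, output the first certified level-$(\ell+1)$ code $c$ with
$$\rho([c],[a]\oplus[b])\le2\ell+2.$$
One exists: if $[a]$ and $[b]$ are within $2\ell+1$ of $f_P$ and $f_{P'}$, then $c_{P\circ P'}$ qualifies.

Partition the stream into blocks whose lengths are distinct powers of two, merging blocks of equal length as in a binary counter. By (8) and induction, the code of a level-$\ell$ block is within $\ell^2+\ell+1$ of its true table. This is a factor $1+O(\varepsilon)$.

A window consists of several whole blocks and a prefix of one more. We answer a query by minimizing over the ways to divide $h$ among them. □

## B PEELING AND DIMENSION REDUCTION

### B.1 Proof of Lemma 3.6

After each arrival, start with $2s$ empty layers and scan the retained rows from newest to oldest. Put a row $u$ in the first layer $\mathcal L$ for which
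$$u\Big(\tfrac\lambda sI+\sum_{v\in\mathcal L}v^\top v\Big)^{-1}u^\top>1.$$
If there is no such layer, discard $u$ permanently. By Lemma 2.1, each layer has $\widetilde O(D)$ rows. The estimate of $Ux$ is exact on retained rows and zero elsewhere.

When $u$ is discarded, Cauchy–Schwarz gives
$$(ux)^2\le\tfrac\lambda s\|x\|^2+\sum_{v\in\mathcal L}(vx)^2$$
for each of the $2s$ layers as they stand at that moment. These layers are disjoint and consist of rows newer than $u$. Any prefix containing $u$ therefore contains them. At least $s$ of them avoid the $s$ largest entries of $(Ux)_{\le t}$. Averaging over $s$ such layers gives $(ux)^2\le T_t(x)/s$. □

### B.2 Proof of Lemma 3.7

Let $D:=\lceil ck\log N\rceil$ for a sufficiently large constant $c$.

**Algorithm 1** One phase for the guess $\Lambda$

Start with $W=\{0\}$, $B=0$ and $\mathrm{mass}=0$. When a point $p$ arrives:

1. Set $r\leftarrow\mathrm{dist}(p,W)$ and $\pi\leftarrow k\min\{1/s,\ r^2/\Lambda\}$.
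2. If $r^2>\Lambda/s$, protect $p$ and give it the zero row. Otherwise give it the row $pB$.
3. With probability $\pi$, add $p$ to $W$ and write the new orthonormal basis vector into a zero column of $B$.
4. Add $\pi$ to $\mathrm{mass}$. End the phase if $\mathrm{mass}\ge D$ or $\dim W=D$.

The mass never exceeds $D+1$. So there are at most $(D+1)s/k$ protected points, and the other points satisfy $\sum_ir_i^2\le(D+1)\Lambda/k$. Filling in later columns of $B$ does not change $U_iB^\top$. This proves properties 1 and 2.

For property 3, attach an independent coin to every time step. Fix a time $a$, and consider the phase that would start at $a$. Let $b$ be the last time such that the points arriving in $[a,b]$ have $\mathrm{tail}_s\le\Lambda$ for some subspace $V$. Neither $b$ nor $V$ depends on the coins. It suffices to show that, with high probability, the phase does not end by time $b$. A union bound over $a$ then finishes the proof.

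Let $\zeta:=\sqrt{\eta/n}$. Call an arrival $p$ *informative* if $r>3(y+\zeta)$, where $y:=\mathrm{dist}(p,V)$. The other arrivals have $r^2\le18(y^2+\zeta^2)$. Charging $k/s$ to each of the $s$ farthest points, their total mass is at most
$$k+18k(\Lambda+\eta)/\Lambda\le37k.$$

Now consider the quadratic form $\mathrm{dist}^2(v,W)+(\zeta/R)^2\|v\|^2$ on $V$. It decreases as $W$ grows. Suppose an informative point $p$ is added, and let $v:=p\,\Pi_V$. The value of the form at $v$ falls from at least $(r-y)^2\ge4(y^2+\zeta^2)$ to at most $y^2+\zeta^2$. By Lemma 2.1, only $O(k\log N)$ informative points are added.

For indicators $I_j$ with conditional means $\pi_j$, both $\exp\sum_j(I_j-2\pi_j)$ and $\exp\sum_j(\pi_j/2-I_j)$ are supermartingales. Apply the maximal inequality to the second one over the informative arrivals. With high probability their mass is $O(k\log N)$. Then apply it to the first one over all arrivals. With high probability $\dim W=O(k\log N)$. For large $c$, both the mass and the dimension stay below $D$. □

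## C FROM RECOVERY TO TRIMMED COSTS

For a cap $\sigma>0$ and a window, write $\phi(u):=\min\{u^2,\sigma\}$ and $F_\sigma(y):=\sum_i\phi(y_i)$, with the sum over the window. We first estimate these untrimmed sums and then add the outliers.

### C.1 Bracketing the distance vectors

A union bound over a net of subspaces would cost an extra factor $d$. The next lemma avoids it. We use the following result of Guruswami & Sinop (2012). In any finite point set, at most $2k$ of the points span a subspace whose sum of squared distances is at most twice that of the best $k$-dimensional subspace.

**Lemma C.1.** *For every stream and $0<\delta\le1/10$, there is a family $\mathcal N$ of pairs of nonnegative vectors with $\log|\mathcal N|=\widetilde O(k\delta^{-4})$ and the following property. For every $V$, cap $\sigma$ and window, some $(y^-,y^+)\in\mathcal N$ satisfies $y^-\le y\le y^+$ and*
$$|F_\sigma(y^\pm)-F_\sigma(y)|=O(\delta)\,(F_\sigma(y)+\eta),$$
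*where $y$ is the vector of distances to $V$.*

*Proof.* Fix one of the at most $(n+1)^{2k}$ subspaces $W$ spanned by at most $2k$ stream points. Write $p_i=p_i\Pi_W+r_i\nu_i$, with $\|\nu_i\|=1$ and $r_i=\mathrm{dist}(p_i,W)$. Set
$$\zeta:=\sqrt{\eta/n},\qquad b_i:=r_i+\zeta,\qquad q:=(1+\delta)/(1-\delta).$$
Call two distance vectors $y,y'$ *close* if $(y_i+b_i)/(y_i'+b_i)\in[1/q,q]$ for all $i$.

**Packing bound.** Consider a finite family of subspaces, no two of which have close distance vectors. Let $G$ be a $d\times\ell$ matrix of independent centered Gaussians of variance $1/\ell$, with $\ell=O(\delta^{-2}\log N)$. By the Johnson–Lindenstrauss lemma and Markov's inequality, each $V$ satisfies, with probability at least $1/2$,
$$\|p_i(I-\Pi_V)G\|\in(1\pm\delta)y_i\quad\text{for all }i,\qquad\|\Pi_VG\|_F^2\le4k.$$
Fix a $G$ that works for at least half of the family. For such a $V$, put $H:=\Pi_VG$, so that
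$$p_i(I-\Pi_V)G=p_iG-p_i\Pi_WH-r_i\nu_iH.\tag{9}$$

We describe $\Pi_WH$ to Frobenius accuracy $\delta\zeta/R$ using $\widetilde O(k\ell)$ bits. For the last term, let $\alpha:=\delta/\sqrt\ell$ and treat each column $h$ of $H$ as follows. Start with $\hat h=0$. While $|\langle\nu_i,h-\hat h\rangle|>\alpha$ for some $i$, add $\pm\alpha\nu_i$ to $\hat h$, with the sign of that inner product.

Each step lowers $\|h-\hat h\|^2$ by at least $\alpha^2$. Over all columns there are at most $4k\ell/\delta^2$ steps, each described by $O(\log(n\ell))$ bits. Altogether, $\widetilde O(k\delta^{-4})$ bits determine every vector (9) to within $\delta b_i$.

Two subspaces with the same description satisfy $(1-\delta)y_i\le(1+\delta)y_i'+2\delta b_i$ and the symmetric inequality, so their distance vectors are close. The family therefore has size $\exp(\widetilde O(k\delta^{-4}))$.

**The brackets.** Take a maximal such family. For each of its distance vectors $y'$, put into $\mathcal N$ the pair
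$$y_i^\pm:=\big(q^{\pm1}(y_i'+b_i)-b_i\big)_+.$$
Every $y$ is close to some $y'$, and then
$$y^-\le y\le y^+,\qquad|y_i^\pm-y_i|\le(q^2-1)(y_i+b_i)\le5\delta(y_i+b_i).$$

It remains to choose $W$. Let $\omega_i:=\min\{1,\sqrt\sigma/y_i\}$. The squared distances to $V$ of the points $\omega_ip_i$ in the window sum to $F_\sigma(y)$. By the result of Guruswami and Sinop, some $W$ has $\sum_i\omega_i^2r_i^2\le2F_\sigma(y)$.

For all $u\ge0$ we have $|\sqrt{\phi(u)}-\sqrt{\phi(y_i)}|\le\omega_i|u-y_i|$. The triangle inequality in $\ell_2$ now gives
$$\Big|\sqrt{F_\sigma(y^\pm)}-\sqrt{F_\sigma(y)}\Big|\le5\delta\Big((1+\sqrt2)\sqrt{F_\sigma(y)}+\sqrt\eta\Big),$$
which implies the claim. □

### C.2 Capped sums

**Lemma C.2.** *Let $\delta$ be below a small constant. With high probability, $\widetilde O(1/\delta)$ recovery summaries of randomly rescaled copies of the stream determine $F_\sigma(y)$ up to $\pm O(\delta F_\sigma(y)+\eta)$, for all $V$, $\sigma$ and windows. The summaries have $s=\widetilde O(k\delta^{-8})$ and $1/\gamma=\widetilde O(\delta^{-3})$.*

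*Proof.* It suffices to treat $\sigma$ in a geometric grid of ratio $1+\delta$ from $\eta/n$ to $R^2$. By Lemma 2.2, we may also fix a guess $\Lambda$, assume $F_\sigma(y)\le\Lambda$, and aim for error $O(\delta\Lambda)$. We use one summary for each pair $(\sigma,\Lambda)$.

**An ideal estimator.** Let $\mu:=c\delta^2\Lambda/\log(N|\mathcal N|)$ for a small constant $c$. Draw $u_i$ independently and uniformly from $\{1/n,2/n,\dots,1\}$. Define
$$\psi_i(a):=\max\{\phi(a),\mu\}\,\mathbf 1[\phi(a)\ge\mu u_i],$$
$$\Psi(y):=\sum_i\psi_i(y_i),\qquad S(y):=\sum_i\min\{\phi(y_i)/u_i,\mu\}.$$
Both sums are monotone in $y$. Each $\psi_i(a)$ has mean in $[\phi(a)-\mu/n,\phi(a)]$, and it is either deterministic or takes values in $\{0,\mu\}$. The terms of $S$ lie in $[0,\mu]$, and $\mathbb ES(y)\le(1+\ln n)F_\sigma(y)$.

Apply Bernstein's inequality and a union bound over all windows and all vectors $y'=(1-2\delta)y^-$ and $y'=(1+4\delta)y^+$ with $(y^-,y^+)\in\mathcal N$. With high probability, whenever $F_\sigma(y')\le2\Lambda$,
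$$|\Psi(y')-F_\sigma(y')|\le2\delta\Lambda,\qquad S(y')\le L\Lambda,\tag{10}$$
where $L=O(\log N)$. By Lemma C.1, this applies to the two vectors obtained from the bracket of our query $y$. In particular, $S(y)\le L\Lambda$.

**Evaluating it.** If $u_i>\sigma/\mu$, then $\psi_i\equiv0$, and we replace $p_i$ by zero. Otherwise we replace it by $p_i/\sqrt{u_i}$. Each point carries $u_i$ as its label. Summarize this sequence with
$$s:=\lceil2L\Lambda/(\delta^2\mu)\rceil,\qquad\gamma:=\delta^3/L.$$

Its distance vector $w$ satisfies $\sum_i\min\{w_i^2,\mu\}\le S(y)\le L\Lambda$. At most $s$ entries have $w_i^2\ge\mu$, so $\mathrm{tail}_s(w)+\eta\le2L\Lambda$. The summary therefore returns $\hat w$ with
$$(w_i-\hat w_i)^2\le\delta^2\mu+\xi_i,\qquad\sum_i\xi_i\le2\delta^3\Lambda.$$
We output $\Psi(\hat y)$, where $\hat y_i:=\sqrt{u_i}\,\hat w_i$. This needs $u_i$ only at stored indices. We claim that
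$$\psi_i((1-2\delta)y_i)-\xi_i/\delta^2\ \le\ \psi_i(\hat y_i)\ \le\ \psi_i((1+4\delta)y_i)+\xi_i/\delta^2.\tag{11}$$

We may assume $u_i\le\sigma/\mu$. Then $\psi_i(a)\le a^2/u_i$, and $\psi_i(a)=0$ when $a^2/u_i<\mu$. Let $M:=\max\{w_i,\hat w_i\}$. There are three cases.

- If $M^2<\mu$, then $\psi_i(y_i)=\psi_i(\hat y_i)=0$.
- If $|w_i-\hat w_i|\le2\delta M$, then $(1-2\delta)y_i\le\hat y_i\le(1+4\delta)y_i$.
- Otherwise $4\delta^2M^2\le\delta^2M^2+\xi_i$, so both $\psi_i(y_i)$ and $\psi_i(\hat y_i)$ are at most $M^2\le\xi_i/\delta^2$.

Each case gives (11). Summing it and applying (10) and Lemma C.1 yields $\Psi(\hat y)=F_\sigma(y)\pm O(\delta\Lambda)$. □

### C.3 Proof of Lemma 3.4

Apply Lemma C.2 with $\delta:=\varepsilon^3$ and with $\varepsilon\eta$ in place of $\eta$. Fix a query with cap $\tau$ and budget $h$. Let $a:=y^2$, and let $C:=\mathrm{trim}_h(\min\{a,\tau\})$ be the cost. By Lemma 2.2, it suffices to estimate $C$ up to $O(\varepsilon\Lambda)$, given a guess $\Lambda\ge C$.

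Set
$$\sigma:=\min\{\tau,\ \Lambda/(\varepsilon^2m)\},\qquad b(u):=(\min\{u,\tau\}-\sigma)_+.$$
By additivity,
$$C=\mathrm{trim}_h(\min\{a,\sigma\})+\mathrm{trim}_h(b(a)).\tag{12}$$

**Below the cutoff.** We have
$$\mathrm{trim}_h(\min\{a,\sigma\})=\max_{0\le\sigma'\le\sigma}\big(F_{\sigma'}(y)-h\sigma'\big).\tag{13}$$
Indeed, each term on the right is at most the left side. Equality holds when $\sigma'$ is the smaller of $\sigma$ and the $(h+1)$-st largest entry of $a$, taken to be $0$ if there is none.

Since $F_{\sigma'}(y)\le C+m\sigma\le2\Lambda/\varepsilon^2$, Lemma C.2 gives (13) up to $O(\varepsilon\Lambda)$.

**Above the cutoff.** If $\sigma=\tau$, then $b\equiv0$. Otherwise $C\le\Lambda<m\tau$, so fewer than $2m$ entries of $a$ reach $\tau$. It follows that $\mathrm{tail}_{2m}(y)\le C$. The $(2m+k,\varepsilon^2)$-recovery summary then returns $\hat y$ with
$$(y_i-\hat y_i)^2\le\varepsilon^2\sigma+\xi_i,\qquad\sum_i\xi_i\le2\varepsilon^2\Lambda.$$

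Let $\hat a:=\hat y^2$. The inequality $2|uv|\le\varepsilon u^2+v^2/\varepsilon$ gives
$$|\hat a_i-a_i|\le\varepsilon a_i+2\varepsilon\sigma+2\xi_i/\varepsilon.$$
Define the nondecreasing functions $b^\pm(u):=b(u\pm(\varepsilon u+2\varepsilon\sigma))$. Since $b$ is nondecreasing and $1$-Lipschitz,
$$b^-(a_i)-2\xi_i/\varepsilon\le b(\hat a_i)\le b^+(a_i)+2\xi_i/\varepsilon.$$

We also have $|b^\pm(u)-b(u)|\le5\varepsilon\min\{u,\tau\}$. For $u<\sigma/2$, all three functions vanish. For $\sigma/2\le u\le\tau$, the argument shifts by at most $5\varepsilon u$. For $u>\tau$, the bound follows from the case $u=\tau$ by monotonicity.

The trimmed sums of $b^-(a)$, $b(a)$, $b^+(a)$ and $\min\{a,\tau\}$ all delete the same entries. Therefore
$$\big|\mathrm{trim}_h(b(\hat a))-\mathrm{trim}_h(b(a))\big|\le5\varepsilon C+4\varepsilon\Lambda.$$
Both terms of (12) are now known up to $O(\varepsilon\Lambda)$. □

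## D EXPONENTS ABOVE TWO

Fix $z>2$. By Lemma 3.2, it suffices to encode an oracle for $g(u)=u^z$ in $\widetilde O(md+(d/\varepsilon)^{O(z)})$ bits. We ignore zero points and take $\lambda=1/\mathrm{poly}$ sufficiently small.

**Layers.** Scan $P$ once, newest first, as in Section B.1, but with ridge term $\lambda I$ and no limit on the number of layers. Let $\ell(i)$ be the layer of $p_i$. Each layer has at most $K=\widetilde O(d)$ points. Summing over the columns of $I-\Pi_V$ shows that every layer $\mathcal L$ before $\ell(i)$ satisfies
$$y_i^2\le\lambda d+\sum_{j\in\mathcal L,\,j<i}y_j^2.$$
So either $y_i^2\le2\lambda d$, in which case we call $i$ *negligible*, or each earlier layer contains some $j<i$ with $y_j\ge y_i/\sqrt{2K}$.

**Capped sums.** Let $F:=\sum_{i\le t}\min\{y_i^z,\sigma\}$. A non-negligible term is at most $(2K)^{z/2}F/\ell(i)$. Keep $p_i$ with probability $\min\{1,(2K)^{z/2}H/\ell(i)\}$, where $H=\widetilde O(d^2/\delta^2)$, and weight it by the inverse of this probability.

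Apply Bernstein's inequality and a union bound over a net of queries. Some sample of $\widetilde O(K^{z/2+1}H)$ points gives every $F$ up to $\pm(\delta F+\varepsilon\eta)$. The negligible terms contribute only $1/\mathrm{poly}$, because the weights are at most $n$.

**Individual distances.** Let $C:=\mathrm{trim}_h(y^z)$, fix a guess $\Lambda\ge C$, and put $\vartheta:=(\Lambda/m)^{1/z}$.

If $\ell(i)>2m$, then either $i$ is negligible or at least $m$ undiscarded points have distance at least $y_i/\sqrt{2K}$. In both cases $y_i\le\sqrt{2K}\,\vartheta$, and we set $\hat y_i:=0$.

Let $U$ consist of the points in the first $2m$ layers, with zero rows elsewhere. By Hölder's inequality, its distance vector has $\mathrm{tail}_m\le2mK\vartheta^2$. Encode $U$ by Lemma 3.5 with $s=m$, $\gamma=1$ and $D=d$.

In the notation of that proof, also store exactly every $p_i$ with $Z_iM_{i-1}^{-1}Z_i^\top>\alpha:=\min\{1,d/m\}$. By Lemma 2.1 there are $\widetilde O(m+d)$ such points. For any other $i\le t$ and any query $x$, let $w:=(x,-\hat\theta)$. The squared error at $i$ is
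$$(Z_iw)^2\le\alpha\,w^\top M_tw\le5\alpha T_t(x).$$
Summing over the columns of $I-\Pi_V$, we obtain $|y_i-\hat y_i|\le A\vartheta$ for all $i\le t$, with $A=\widetilde O(d)$. This part of the encoding takes $\widetilde O(md+d^2)$ bits.

**Combining the two.** Set $\sigma:=(A\vartheta/\varepsilon)^z$ and $b(u):=(u^z-\sigma)_+$, and split $C$ as in (12).

For each $i$, either $b(y_i)=b(\hat y_i)=0$ or $|y_i-\hat y_i|\le\varepsilon\max\{y_i,\hat y_i\}$. Hence
$$b((1-\varepsilon)y_i)\le b(\hat y_i)\le b((1+2\varepsilon)y_i),$$
so $\mathrm{trim}_h(b(\hat y))$ is within $O(\varepsilon C)$ of $\mathrm{trim}_h(b(y))$.

By the identity (13), applied to $y^z$, the capped sums give the other part up to $\delta(C+m\sigma)+\varepsilon\eta$. For $\delta:=\varepsilon(\varepsilon/A)^z$, this is $O(\varepsilon\Lambda)$, and the sample takes $\widetilde O((d/\varepsilon)^{O(z)})$ bits. Lemma 2.2 removes the guess, which completes the proof of Theorem 1.1. □
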